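# Rank-One Implicit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the state matrix of an implicit model has rank $k$, its equilibrium equation reduces to a fixed-point problem in $k$ unknowns. We ask how small $k$ can be when a given prediction rule must be reproduced exactly. For the ReLU activation and a scalar output, the answer is one. Every continuous piecewise linear function, in any dimension, is computed by a model whose equilibrium equation reduces to a scalar contraction. Under the constraint $\|A\|_\infty<1$, rank $p+1$ suffices for $p$ inputs. Low rank has a cost in size: computing the maximum of $p$ numbers with $n$ units requires $p\le 2+k\log_2^2(4n)$, which is sharp up to a factor $O(\log n)$. The same method gives a rank-one model with $p$ units whose feedforward equivalents of polynomial size all have rank $\Omega(p/\log^2p)$. Both lower bounds allow arbitrary real weights and arbitrary depth.

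**Key words.** Implicit models, low rank, exact representation, piecewise linear functions, lower bounds.

**AMS subject classifications.** 68T07, 26B40, 68Q17, 90C33

## 1. Introduction

### 1.1. The rank of an implicit model

We study the implicit models of El Ghaoui, Gu, Travacca, Askari and Tsai [1], with the ReLU activation $\phi(\cdot)=\max(0,\cdot)$. Such a model maps an input $u\in\mathbb R^p$ to

$$
\hat y(u)=Cx+Du+d,\qquad x=\phi(Ax+Bu+b). \tag{1.1}
$$

The components of $x\in\mathbb R^n$ are the *units*, and $n$ is the *order*. By the *rank* of the model we mean the rank $k$ of $A$.

Section 5.3 of [1] proposes low rank as a means of compression. If $A=LR^\top$ with $L,R\in\mathbb R^{n\times k}$, the substitution $z=R^\top x$ puts the solutions of the equilibrium equation in bijection with those of the *reduced equation*

$$
z=R^\top\phi(Lz+Bu+b),\qquad z\in\mathbb R^k. \tag{1.2}
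$$

The rank thus counts the scalar signals through which the units communicate. Models of rank zero are networks with one hidden layer. For a layered network, the rank is the sum of the ranks of the weight matrices between hidden layers.

The analysis in [1] bounds the error made when $A$ is replaced by a nearby matrix of low rank. Here we allow no error, but we allow the order to grow. *What is the smallest rank at which a given prediction rule can be written?* Standard constructions spend more rank as the dimension or the number of linear pieces increases, which suggests an infinite hierarchy. We show that there is none, and we estimate the order that must be paid instead.

### 1.2. Contributions and paper outline

- *Universality at rank one* (Section 2). Every continuous piecewise linear function $\mathbb R^p\to\mathbb R$ is the prediction rule of a model of rank at most one, whose reduced equation is a contraction. This is optimal. For $q$ outputs, rank $\min(q,2p+3)$ suffices.

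- *Rank under the norm constraint* (Section 3). These models have a unique equilibrium for every input, but their matrices need not satisfy the stronger well-posedness property of [1]. Under the training constraint $\|A\|_\infty<1$, we obtain rank $p+1$, whatever the number of pieces.

- *Rank versus order* (Section 4). At rank $k$, the maximum of $p$ numbers needs order $2^{\Omega(\sqrt{p/k})}$, and order $k2^{O(p/k)}$ is enough. We also show that removing the cycles of a rank-one model can force either nearly linear rank or superpolynomial order.

Section 5 discusses earlier work and Section 6 lists open questions. Proofs are in the appendices.

### 1.3. Notation

We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the unit vectors. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. For a square matrix $A$, $|A|$ is its entrywise absolute value, $\lambda_{\rm pf}(|A|)$ is the spectral radius of $|A|$, and $\|A\|_\infty$ is the largest row sum of $|A|$.

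A map is *continuous piecewise linear* (CPWL) if it is affine on each of finitely many closed polyhedra covering its domain. "Homogeneous" means positively homogeneous of degree one.

A function is *shallow* if it is an affine function plus a finite linear combination of terms $\phi(\ell)$ with $\ell$ affine. Since $\phi(t)-\phi(-t)=t$, we can merge terms so that the coefficients are nonzero and the sets $\{\ell=0\}$ are distinct hyperplanes. We call these the *kink hyperplanes*. A shallow function is affine near a point if and only if the point lies on none of its kink hyperplanes.

## 2. Universality at Rank One

### 2.1. Well-posed rules and well-posed matrices

**Definition 2.1 (Well-posedness).** The *rule* (1.1) is well-posed if its equilibrium equation has exactly one solution for every $u\in\mathbb R^p$. Following [1], the *matrix* $A$ is well-posed, written $A\in\mathrm{WP}(\phi)$, if $x=\phi(Ax+b')$ has exactly one solution for every $b'\in\mathbb R^n$.

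The condition $\lambda_{\rm pf}(|A|)<1$ implies $A\in\mathrm{WP}(\phi)$ [1], which in turn implies that the rule is well-posed. A model is *feedforward* if $A$ is strictly triangular after a permutation of the units. This class allows any depth and any skip connections.

### 2.2. The maximum as a scalar equilibrium

The number $z=\max_i u_i$ solves $\sum_i\phi(u_i-z)=0$, but so does every larger number. To exclude the larger solutions, we need a shallow function of $v=z\mathbf 1-u$ that vanishes on the boundary of the nonnegative orthant and increases inside it. We start from

$$
F(v)=\sum_{S\subseteq[m]}(-1)^{|S|+1}\|v_S\|_2 . \tag{2.1}
$$

For $m=2$ and $v\ge0$, this is the Fischer–Burmeister function $v_1+v_2-\sqrt{v_1^2+v_2^2}$.

The sum (2.1) vanishes on the boundary for any choice of norm. For the Euclidean norm, it also increases along $\mathbf 1$ inside the orthant, at a rate bounded away from zero. Replacing the Euclidean norm by a close shallow approximation therefore leaves the root exactly in place.

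**Theorem 2.2 (The maximum at rank one).** *For every $m\ge1$, there are vectors $L,R\in\mathbb R^n$ and a matrix $B\in\mathbb R^{n\times m}$, with $n=2^{O(m)}$, such that for every $u\in\mathbb R^m$ the map*

$$
z\mapsto R^\top\phi(Lz+Bu)
$$

*is a contraction of $\mathbb R$ with constant $1-1/(16m^2)$ and fixed point $\max_i u_i$.*

*Proof.* See Appendix A.

**Remark 2.3.** If only uniqueness is required, there is an explicit formula. Define

$$
\Delta(v)=-\sum_{\epsilon\in\{-1,0,1\}^m}\left(-\tfrac12\right)^{\|\epsilon\|_1}|\epsilon^\top v|
=\frac2\pi\int_0^\infty\prod_{i=1}^m(1-\cos sv_i)\,\frac{ds}{s^2}.
$$

To check the equality, expand the product into cosines, note that their coefficients sum to zero, and use $|t|=\frac2\pi\int_0^\infty(1-\cos st)s^{-2}ds$. The integral shows that $0\le\Delta(v)\le2^{m-1}\min_i|v_i|$, and that $\Delta(v)>0$ when no $v_i$ is zero. Hence $z=\max_i u_i$ is the only solution of

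$$
\Delta(z\mathbf 1-u)=2^m\sum_{i=1}^m\phi(u_i-z).
$$

### 2.3. General piecewise linear maps

A CPWL function becomes convex when a suitable shallow function is added to it. The convex function is a maximum of affine functions, and the shallow function can be subtracted at the output without using any rank.

**Theorem 2.4 (Universality).** *Every CPWL map $f:\mathbb R^p\to\mathbb R^q$ is the prediction rule of a model of rank at most $\min(q,2p+3)$, whose reduced equation is a contraction for the $l_\infty$-norm, uniformly in $u$. In particular, every scalar CPWL function is computed by a well-posed rule of rank at most one.*

*Proof.* See Appendix B.

For these models, the usual iteration $x(t+1)=\phi(Ax(t)+Bu+b)$ converges linearly, because $R^\top x(t)$ follows the reduced iteration.

Conversely, every well-posed rule is CPWL (Appendix E). Rank zero is not enough, since the maximum of three numbers is not shallow [4]. For scalar outputs, the hierarchy of ranks therefore has exactly two levels.

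## 3. Rank under the Norm Constraint

The construction of Theorem 2.2 relies on cancellations between units, and an arbitrary vector $b'$ destroys them. No other choice of weights avoids this.

**Proposition 3.1 (An obstruction).** *Let $m\ge3$ and $L,R\in\mathbb R^n$. If $z=\max_i u_i$ solves (1.2) for every $u\in\mathbb R^m$, then $LR^\top\notin\mathrm{WP}(\phi)$.*

*Proof.* See Appendix C.

For well-posed matrices we use a different construction. It matches a convex function first on the lowest-dimensional cells of its subdivision, and then on cells of increasing dimension. Each dimension costs one scalar feedback loop.

**Theorem 3.2 (Universality under the norm constraint).** *Every CPWL function $f:\mathbb R^p\to\mathbb R$ is the prediction rule of a model with $\|A\|_\infty<1$ and rank at most $p+1$. For fixed $p$, the order is polynomial in the number of affine pieces of $f$.*

*Proof.* See Appendix D.

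## 4. Rank versus Order

Throughout this section the rule is well-posed, with order $n\ge1$ and rank $k$. Nothing is assumed about the size or the precision of the weights.

### 4.1. Critical units

Unit $j$ is *critical* at $u$ if its pre-activation $(Ax+Bu+b)_j$ is zero at equilibrium. Let $\rho$ be the rank of the rows of $A$ indexed by the critical units. Let $\beta$ be the number of ordered $\rho$-tuples of critical units whose rows are linearly independent, with $\beta=1$ if $\rho=0$. We define the potential $\mu(u)=2^\rho\beta$. It satisfies

$$
1\le\mu(u)\le(2n)^k. \tag{4.1}
$$

Given $W\in\mathbb R^{p\times r}$, call the model *flat at $u^0$ along $W$* if the following holds: the pre-activations of the units critical at $u^0$, evaluated at the input $u^0+Wv$, are linear in $v$ for small $v\ge0$.

**Lemma 4.1 (Flatness or halving).**

1. *If the model is flat at $u^0$ along $W$, then $\hat y(u^0+Wv)$ agrees with a shallow function of $v$ for small $v\ge0$.*
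2. *Otherwise, there are arbitrarily small vectors $v\ge0$, with at most $\log_2(4n)$ nonzero entries, such that $\mu(u^0+Wv)\le\mu(u^0)/2$.*

*Proof.* See Appendix E.

By (4.1), the potential can be halved at most $k\log_2(2n)$ times. We can therefore reach a flat point after using at most $k\log_2^2(4n)$ directions. Both lower bounds below follow this plan.

### 4.2. The maximum

**Theorem 4.2 (Rank–order trade-off).** *If a well-posed rule of order $n$ and rank $k$ computes $\max(u_1,\dots,u_p)$, then*

$$
p\le2+k\log_2^2(4n).
$$

*Conversely, for $1\le k\le p$, this function is computed by a well-posed rule of rank at most $k$ and order $k2^{O(p/k)}$.*

*Proof.* See Appendix F.

At rank one, the least order lies between $2^{\Omega(\sqrt p)}$ and $2^{O(p)}$. At polynomial order, the least rank lies between $\Omega(p/\log^2p)$ and $O(p/\log p)$. The lower bound covers, in particular, all feedforward ReLU networks.

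### 4.3. The cost of removing cycles

Let $\tau(u)$ be the solution of

$$
\tau=\frac1{2p}\sum_{i=1}^p\phi(\tau+u_i). \tag{4.2}
$$

This is a model of order $p$ and rank one, with $A=\mathbf 1\mathbf 1^\top/(2p)$ and $\|A\|_\infty=1/2$.

**Theorem 4.3 (Cycles save rank).** *If a feedforward model of order $n$ and rank $k$ computes $\tau$, then*

$$
p\le1+k\log_2^2(4n).
$$

*Proof.* See Appendix F.

A feedforward equivalent of (4.2) thus has order $2^{\Omega(\sqrt p)}$ if its rank is bounded, and rank $\Omega(p/\log^2p)$ if its order is polynomial.

## 5. Prior Work

### 5.1. In implicit and low-rank models

The model (1.1), the reduced equation and the Perron–Frobenius condition come from [1]. Deep equilibrium models [2] are a closely related framework. Liu, Ding, Osher and Yin [3] identify locally Lipschitz maps with the fixed-point maps of a nonparametric class of contractions. Their operators are not restricted to finite networks with one hidden layer.

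Recurrent networks of rank $k$ are known to approximate $k$-dimensional dynamical systems [9]. Chen, Li, Kim and Lavaei [10] trade the rank of individual layers for depth in diagonal-plus-low-rank networks. For approximating functions on compact sets, rank zero is already universal, which is why we consider exact representation.

### 5.2. In exact representation

Wang and Sun [5] wrote every CPWL function as a signed sum of maxima of $p+1$ affine functions, and Arora et al. [6] deduced that logarithmic depth suffices. Recently, Brunck, Hertrich, Rueß, Stade and Yehudayoff [7] and, concurrently, Zimmermann [8] proved that two hidden layers suffice. A further concurrent proof, by Tallavarjula and Rastegar, is reported in [7].

These are the closest results to Theorem 2.4. They place one network in parallel for each maximum in the sum, and so give no bound on the rank that is independent of the function. Our construction does not use them. It needs a cycle, and in exchange passes a single scalar between units.

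Several of our ingredients are classical. The case $m=2$ of (2.1) is from [11]. The probabilistic formula for $F$ in Appendix A is known in extreme value theory, as the dual function of a logistic D-norm [12]. The approximation of the Euclidean norm is from [13]. Convexification by extending break hyperplanes is a standard way to obtain difference-of-convex decompositions; see [14] for the existence of such decompositions. The upper estimate in Appendix C is the scalar form of Hlawka's inequality.

### 5.3. In lower bounds

Counting linear pieces, as in [15], gives little for the maximum, which has only $p$ of them. Safran [16] proved superlinear width bounds for the maximum at small depth, the largest being quadratic. His proof lowers some coordinates in order to make units locally linear, and we use that idea as well. He also obtained exponential bounds for other functions at two hidden layers [17]. Theorems 4.2 and 4.3 restrict the rank in place of the depth, and the former allows cycles. We know of no earlier lower bound for these functions in terms of rank.

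## 6. Concluding Remarks

Three questions remain open.

1. We do not know whether a rank independent of $p$ suffices when $A\in\mathrm{WP}(\phi)$, or when the model is feedforward. Proposition 3.1 does not settle this, since the output may differ from the equilibrium variable.
2. For vector outputs, we have no lower bound on the rank greater than one.
3. The two sides of Theorem 4.2 differ by a factor $\log n$.

## References

1. L. El Ghaoui, F. Gu, B. Travacca, A. Askari and A. Y. Tsai, *Implicit deep learning*, arXiv:1908.06315, 2019.
2. S. Bai, J. Z. Kolter and V. Koltun, *Deep equilibrium models*, NeurIPS, 2019.
3. J. Liu, L. Ding, S. Osher and W. Yin, *Expressive power of implicit models: rich equilibria and test-time scaling*, arXiv:2510.03638, 2025.
4. A. Mukherjee and A. Basu, *Lower bounds over Boolean inputs for deep neural networks with ReLU gates*, preprint, 2017.
5. S. Wang and X. Sun, *Generalization of hinging hyperplanes*, IEEE Trans. Inform. Theory 51, 2005.
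6. R. Arora, A. Basu, P. Mianjy and A. Mukherjee, *Understanding deep neural networks with rectified linear units*, ICLR, 2018.
7. F. Brunck, C. Hertrich, K. Rueß, J. Stade and A. Yehudayoff, *Two ReLU layers is all you need*, arXiv:2610.28587, 2026.
8. J. P. Zimmermann, *Two hidden layer suffice: the caterpillar net*, arXiv:2610.26795, 2026.
9. M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe and S. Ostojic, *Shaping dynamics with multiple populations in low-rank recurrent networks*, Neural Comput. 33, 2021.
10. Y. Chen, A. Li, J. Kim and J. Lavaei, *Structural correspondence and universal approximation in diagonal plus low-rank neural networks*, arXiv:2605.05659, 2026.
11. A. Fischer, *A special Newton-type optimization method*, Optimization 24, 1992.
12. M. Falk, *Multivariate Extreme Value Theory and D-Norms*, Springer, 2019.
13. T. Figiel, J. Lindenstrauss and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math. 139, 1977.
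14. A. Kripfganz and R. Schulze, *Piecewise affine functions as a difference of two convex functions*, Optimization 18, 1987.
15. M. Telgarsky, *Benefits of depth in neural networks*, COLT, 2016.
16. I. Safran, *A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory*, arXiv:2601.01417, 2026.
17. I. Safran, *Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks*, arXiv:2608.23877, 2026.
18. R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

## Appendix A. Proof of Theorem 2.2

**Slopes of $F$.** Let $E_1,\dots,E_m$ be independent exponential variables of mean one, and let $Y_i=(\pi E_i)^{-1/2}$. Then $\mathbb EY_i=\Gamma(1/2)/\sqrt\pi=1$. If $v_S\ne0$, the variable $\min_{i\in S}E_i/v_i^2$ is exponential with rate $\|v_S\|_2^2$. Hence, for nonempty $S$,

$$
\mathbb E\max_{i\in S}Y_i|v_i|=\|v_S\|_2 .
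$$

The inclusion–exclusion formula expressing a minimum through maxima gives

$$
F(v)=\mathbb E\min_{i\in[m]}Y_i|v_i| .
$$

We have $\mathbb E\max_iY_i=\sqrt m$. Jensen's inequality and $\mathbb E\max_iE_i\le m$ give $\mathbb E\min_iY_i\ge(\pi m)^{-1/2}\ge1/(2\sqrt m)$.

Therefore $z\mapsto F(z\mathbf 1-u)$ is $\sqrt m$-Lipschitz on $\mathbb R$, and its slope is at least $1/(2\sqrt m)$ for $z\ge\max_iu_i$.

**A shallow replacement.** We use the almost isometric embedding of $l_2^m$ into $l_1^J$ [13]. For $0<\eta<1/2$, there are $J=O(m\eta^{-2}\log(1/\eta))$ vectors $a_j\in\mathbb R^m$ such that $N(v)=\sum_{j=1}^J|a_j^\top v|$ satisfies

$$
(1-\eta)\|v\|_2\le N(v)\le(1+\eta)\|v\|_2\quad\text{for all }v.
$$

Take $\eta=1/(80m^24^m)$, and set

$$
G(v)=\sum_{S\subseteq[m]}(-1)^{|S|+1}N(v_S).
$$

If $v_i=0$, the terms $S$ and $S\cup\{i\}$ cancel for each $S\not\ni i$, so $G(v)=0$.

Let $\gamma$ be a subgradient of $N$ at $w\ne0$. Since $N$ is a norm, $\gamma^\top w=N(w)$ and $\|\gamma\|_2^2\le N(\gamma)$. The latter gives $\|\gamma\|_2\le1+\eta$. Thus

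$$
\big\|\gamma-w/\|w\|_2\big\|_2^2\le(1+\eta)^2-2(1-\eta)+1\le5\eta .
$$

Apply this to each of the $2^m$ terms. For all but finitely many $z$,

$$
\Big|\frac{d}{dz}(G-F)(z\mathbf 1-u)\Big|\le2^m\sqrt{5\eta m}=\frac1{4\sqrt m}.
$$

**The contraction.** Define

$$
\Phi(z,u)=G(z\mathbf 1-u)-2\sqrt m\sum_{i=1}^m\phi(u_i-z).
$$

It vanishes at $z=\max_iu_i$. To the right of this point, its slope in $z$ is at least $1/(4\sqrt m)$. To the left, at least one term of the last sum is active, so the slope is at least

$$
2\sqrt m-\sqrt m-\frac1{4\sqrt m}\ge\frac1{4\sqrt m}.
$$

Everywhere, the slope is at most $2m^{3/2}+\sqrt m+1/(4\sqrt m)\le4m^{3/2}$.

Consequently $\Psi(z,u)=z-\Phi(z,u)/(4m^{3/2})$ has slopes in $[0,1-1/(16m^2)]$ and fixes $\max_iu_i$. Writing $z=\phi(z)-\phi(-z)$ and $|t|=\phi(t)+\phi(-t)$ puts $\Psi$ in the form $R^\top\phi(Lz+Bu)$, with at most $2^{m+1}J+m+2=2^{O(m)}$ units. ∎

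## Appendix B. Proof of Theorem 2.4

**Lemma B.1 (Convexification).** *For finitely many CPWL functions $f_i:\mathbb R^p\to\mathbb R$, there is one shallow function $s$ such that every $f_i+s$ is a maximum of finitely many affine functions.*

*Proof.* Choose a finite hyperplane arrangement on whose cells all the $f_i$ are affine. Write its hyperplanes as $\{\ell_H=0\}$ with $\|\nabla\ell_H\|_2=1$. Let $M$ bound the Lipschitz constants of the $f_i$, and put $s=M\sum_H|\ell_H|$.

Cross a single hyperplane $H$ towards its positive side. By continuity, $\nabla f_i$ changes by $\gamma\nabla\ell_H$ for some $|\gamma|\le2M$, while $\nabla s$ changes by $2M\nabla\ell_H$. So $f_i+s$ is convex on every line that crosses the hyperplanes one at a time. Such lines are dense, hence $f_i+s$ is convex. A convex CPWL function is the maximum of its affine pieces. ∎

**Rank $q$.** For scalar $f$, write $f+s=\max(\ell_1,\dots,\ell_m)$. With $\Psi$ as in Appendix A, use

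$$
z=\Psi(z,\ell_1(u),\dots,\ell_m(u)),\qquad \hat y=z-s(u).
$$

The units computing $s$ have zero entries in both $L$ and $R$, so the rank is at most one. For $q$ outputs, use $q$ such models in parallel.

**Rank $2p+3$.** Take an arrangement that contains the coordinate hyperplanes and on whose cells $f$ is affine. The closed cones over its cells, together with their faces, form a fan of pointed cones covering $\{(u,t):t\ge0\}$. The map $tf(u/t)$ is Lipschitz for $t>0$. It extends continuously to this half-space, and the extension is linear on each cone.

Choose a vector in the relative interior of each nonzero cone, and give it the dimension of that cone as its color. The chains of cones define the barycentric subdivision. Its cones are simplicial and have at most one generator of each color $j\in[p+1]$.

Each generator has a hat function, which is linear on every simplicial cone, equals one at that generator, and vanishes at the others. List the hat functions of color $j$, restricted to $t=1$, as $\chi_{j1},\chi_{j2},\dots$. They are nonnegative, and at most one of them is nonzero at any point. Every component of $f$ is a linear combination of the $\chi_{ji}$.

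Put $h_j=\sum_i\chi_{ji}$ and $h_j'=\sum_ii\,\chi_{ji}$. Then

$$
\chi_{ji}=\phi\big(h_j'-(i-1)h_j\big)-2\phi\big(h_j'-ih_j\big)+\phi\big(h_j'-(i+1)h_j\big). \tag{B.1}
$$

Apply Lemma B.1 to the $2p+2$ functions $h_j,h_j'$. As components of $z$, take $s$ and the functions $h_j+s$ and $h_j'+s$. The first is computed directly from $u$, and each of the others by its own scalar contraction. The units in (B.1) read $z$ and feed only the output. This gives rank at most $2p+3$. In both constructions the reduced equation consists of decoupled scalar contractions. ∎

## Appendix C. Proof of Proposition 3.1

By repeating coordinates we may assume $m=3$. Replacing $u$ by $tu$, dividing by $t$ and letting $t\to\infty$, we may assume $b=0$. With $z(u)=\max_iu_i$ and $B_j$ the $j$-th row of $B$, we then have

$$
z(u)=\sum_jR_j\,\phi(L_jz(u)+B_ju). \tag{C.1}
$$

Let $w_i=3e_i-\mathbf 1$, and define $\Lambda(\psi)=\sum_{i=1}^3(\psi(w_i)-\psi(-w_i))$. Since $z(w_i)=2$ and $z(-w_i)=1$, we have $\Lambda(z)=3$. Since $\sum_iw_i=0$, we have $\Lambda(\ell)=\Lambda(\phi(\ell))=0$ for every linear $\ell$.

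We claim that $0\le\Lambda(\phi(z+\ell))\le3$. Put $s_i=1-\ell(w_i)$, so that $\sum_is_i=3$, and let $\nu=\sum_i\phi(-s_i)$. Then

$$
\Lambda(\phi(z+\ell))=\sum_i\big(\phi(3-s_i)-\phi(s_i)\big)=3-\nu+\sum_i\phi(s_i-3).
$$

The positive $s_i$ sum to $3+\nu$, and there are at most two of them if $\nu>0$. So the last sum lies in $[\nu-3,\nu]$, which proves the claim.

It follows that $\Lambda(\phi(L_jz+B_ju))=3\vartheta_jL_j$ for some $\vartheta_j\in[0,1]$. For $L_j<0$, this uses $\phi(t)=t+\phi(-t)$. Applying $\Lambda$ to (C.1) gives $\sum_j\vartheta_jL_jR_j=1$. The principal minor of $I-LR^\top$ indexed by $S=\{j:L_jR_j>0\}$ is therefore

$$
1-\sum_{j\in S}L_jR_j\le0 .
$$

The equation $x=\phi(Ax+b')$ is the linear complementarity problem with matrix $I-A$ and vector $-b'$. It has a unique solution for every $b'$ if and only if all principal minors of $I-A$ are positive [18, Theorem 3.3.7]. Hence $LR^\top\notin\mathrm{WP}(\phi)$. ∎

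## Appendix D. Proof of Theorem 3.2

By Lemma B.1, it suffices to treat a maximum of affine functions. We homogenize it as $g(w)=\max_{i\in[m]}\ell_i(w)$, where $\ell_i(w)=a_i^\top w$ on $\mathbb R^{p+1}$. At the end we set $w=(u,1)$.

Let $P$ be the convex hull of the $a_i$, and let $P_w$ be the face of $P$ on which $a\mapsto a^\top w$ is largest. For each nonempty face $Q$ of $P$, choose $a_Q$ in its relative interior, and put $\ell_Q(w)=a_Q^\top w$. Then $\ell_Q(w)\le g(w)$, with equality if and only if $Q\subseteq P_w$.

Call a homogeneous CPWL function $h$ *$j$-exact* if $h\le g$, and $h(w)=g(w)$ whenever $\dim P_w\ge j$. The linear function $\ell_P$ is $(\dim P)$-exact. A $0$-exact function equals $g$.

**One stage.** Let $h_j$ be $j$-exact, with $j\ge1$. For $M>0$, define $z_j$ by

$$
z_j=h_j+M\sum_{i=1}^m\phi(\ell_i-z_j). \tag{D.1}
$$

The unique solution is $\max_{S\subseteq[m]}(h_j+M\sum_{i\in S}\ell_i)/(1+M|S|)$. It is homogeneous, CPWL and at most $g$. Equation (D.1) gives $z_j-h_j\ge M(g-z_j)$, that is,

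$$
g-z_j\le\frac{g-h_j}{1+M}. \tag{D.2}
$$

Let $Q\ne Q'$ be faces of dimension $j-1$, and put $\gamma=g-\min(\ell_Q,\ell_{Q'})\ge0$. If $\gamma(w)=0$, then $P_w$ contains both faces. So $\dim P_w\ge j$, and $g(w)=h_j(w)$.

Divide $\mathbb R^{p+1}$ into finitely many polyhedral cones on which $\gamma$ and $g-h_j$ are both linear. Comparing the two functions at the finitely many generators shows that $g-h_j\le(1+M)\gamma$ for large $M$. Choose one $M$ that works for all pairs $Q,Q'$.

Then (D.2) gives $\min(\ell_Q,\ell_{Q'})\le z_j$. At each point, at most one of these functions $\ell_Q$ exceeds $z_j$, and so

$$
h_{j-1}:=z_j+\sum_{\dim Q=j-1}\phi(\ell_Q-z_j)=\max\Big(z_j,\max_{\dim Q=j-1}\ell_Q\Big). \tag{D.3}
$$

Every face of dimension at least $j-1$ contains a face of dimension $j-1$. Hence $h_{j-1}$ is $(j-1)$-exact. Starting from $\ell_P$, we reach $h_0=g$ after $\dim P\le p+1$ stages.

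**The model.** Stage $j$ has the units $x_{ji}=\phi(z_j-\ell_i)$ and the units $\phi(\ell_Q-z_j)$ of (D.3). Equation (D.1) is equivalent to

$$
z_j=\frac{h_j+M\sum_i\ell_i+M\sum_ix_{ji}}{1+Mm}.
$$

Substituting recursively, $z_j$ equals $R_j^\top x$ plus a linear function of $w$. Here $R_j$ involves only the $x_{ji}$ and the units of earlier stages. Every row of $A$ is one of the vectors $\pm R_j^\top$, so the rank is at most $p+1$.

The matrix $A$ is block triangular. Its diagonal blocks are zero or $m\times m$ matrices of the form $\frac{M}{1+Mm}\mathbf 1\mathbf 1^\top$. Thus $\lambda_{\rm pf}(|A|)<1$.

Finally, we rescale as in [1]. The vector $\sigma=(I-|A|)^{-1}\mathbf 1$ is positive and satisfies $|A|\sigma<\sigma$. Dividing each unit by the corresponding entry of $\sigma$ preserves the rank and the prediction rule, and gives $\|A\|_\infty<1$.

For the order, use in Lemma B.1 the hyperplanes on which two affine pieces of $f$ agree. For fixed $p$, this arrangement has polynomially many cells, which bounds $m$. The polytope $P$ then has polynomially many faces. ∎

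## Appendix E. Proof of Lemma 4.1

**Lemma E.1 (Vanishing on the boundary of an orthant).** *Let $r\ge2$. Suppose that $\psi(v)=a_0^\top v+\sum_{j=1}^n\gamma_j\phi(a_j^\top v)$ vanishes on the boundary of $\mathbb R^r_+$, but not on all of $\mathbb R^r_+$. Then $n\ge2^{r-2}$.*

*Proof.* Merge terms so that the $\gamma_j$ are nonzero and the $a_j$, $j\ge1$, are nonzero and pairwise nonproportional. Some $a_j$ has entries of both signs. Otherwise $\psi$ would be linear on the orthant and zero at every $e_i$.

After permuting coordinates, the set $\mathcal A$ of those $a_j$ whose first two entries have a negative product is nonempty. Scale its elements to have first entry $1$, adjusting the $\gamma_j$ and $a_0$.

Fix $a\in\mathcal A$ and $i\ge3$. The hyperplane $a^\top v=0$ meets the relative interior of the facet $v_i=0$, where $\psi$ vanishes. Its kink must be canceled there. So some other $a_j$, with entry $i$ deleted, is a nonzero multiple of $a$ with entry $i$ deleted. This $a_j$ belongs to $\mathcal A$, and by the normalization it differs from $a$ in entry $i$ only.

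Thus every element of $\mathcal A$ has a neighbor in each of $r-2$ coordinate directions. Such a set has at least $2^{r-2}$ elements, by induction. Indeed, splitting it by the value of one of these coordinates gives at least two classes, each with the same property in the remaining directions. ∎

**The local system.** The graph of $u\mapsto x(u)$ is a finite union of closed convex polyhedra, one for each activation pattern. By well-posedness, each of them projects injectively to the input space, and so does its affine hull. Therefore $x(\cdot)$ is CPWL.

In particular, $x(u^0+w)=x(u^0)+\xi(w)$ for small $w$, where $\xi$ is homogeneous and CPWL on $\mathbb R^p$. Let $Z_+$, $Z_-$ and $Z$ be the sets of units with positive, negative and zero pre-activation at $u^0$. Then $\xi(w)$ solves

$$
\xi_j=\begin{cases}(A\xi+Bw)_j,&j\in Z_+,\\ 0,&j\in Z_-,\\ \phi((A\xi+Bw)_j),&j\in Z.\end{cases} \tag{E.1}
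$$

It is the only solution, because any solution, scaled down, yields an equilibrium of the original model.

Let $A_Z,B_Z$ consist of the rows indexed by $Z$, and put $\theta(w)=A_Z\xi(w)+B_Zw$. Let $V$ be the linear space of pairs $(w,\xi)$ that satisfy the first two lines of (E.1). On $V$, define the linear map

$$
\Pi(w,\xi)=\big(w,\;A_Z\xi+B_Zw,\;(\xi_j)_{j\in Z}\big).
$$

An element of its kernel solves (E.1) with $w=0$, so $\Pi$ is injective. We obtain two facts:

- **(a)** $\theta(w)$ is the only vector $\theta$ with $(w,\theta,\phi(\theta))\in\Pi(V)$.
- **(b)** $\xi(w)$ is a fixed linear function of $(w,\theta(w),\phi(\theta(w)))$.

Flatness means that $v\mapsto\theta(Wv)$ is linear on $\mathbb R^r_+$. The first part of the lemma now follows from (b).

**A small nonlinear face.** Suppose the model is not flat. Let $T\subseteq[r]$ be minimal such that $\theta(Wv)$ is not linear on the face $\mathbb R^T_+$. By homogeneity, $|T|\ge2$.

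The linear map $\bar\theta(v)=\sum_{i\in T}v_i\theta(We_i)$ agrees with $\theta(Wv)$ on the relative boundary of this face, and differs from it at some point $v^*$ of the face. By (a), there is a linear form $\omega$ vanishing on $\Pi(V)$ such that

$$
\psi(v)=\omega\big(Wv,\bar\theta(v),\phi(\bar\theta(v))\big)
$$

is nonzero at $v^*$. The function $\psi$ vanishes on the boundary of $\mathbb R^T_+$ and has at most $n$ ReLU terms. Lemma E.1 gives $|T|\le\log_2(4n)$.

**Halving the potential.** The map $v\mapsto\xi(Wv)$ is linear on each of finitely many open cones in $\mathbb R^T$ whose closures have union $\mathbb R^T_+$. Since $\theta(Wv)$ is not linear, two of these cones, $\Omega'$ and $\Omega''$, have Jacobians $J'$ and $J''$ with $A_Z(J'-J'')\ne0$.

Let $Z'$ be the set of $j\in Z$ for which $\theta_j(Wv)$ vanishes identically on $\Omega'$, and define $Z''$ likewise. For small $v\in\Omega'$ outside finitely many hyperplanes, the critical set at $u^0+Wv$ is exactly $Z'$. The same holds for $\Omega''$ and $Z''$.

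Every row of $A$ indexed by $Z'\cap Z''$ annihilates $J'-J''$. These rows therefore have rank less than $\rho=\operatorname{rank}A_Z$. There are two cases.

- If $A_{Z'}$ and $A_{Z''}$ both have rank $\rho$, then no ordered basis of critical units lies in both $Z'$ and $Z''$. One of the two sets contains at most half of the ordered bases of $Z$.
- If one of them has smaller rank, then its ordered bases extend to distinct ordered bases of $Z$. So $\beta$ does not increase, and the factor $2^\rho$ is at least halved.

In either case, one of the two cones contains the required vectors $v$. ∎

## Appendix F. Proofs of Theorems 4.2 and 4.3

Put $\lambda=\log_2(4n)$. By (4.1), $1\le\mu\le2^{k\lambda}$.

**Theorem 4.2, lower bound.** Suppose that $p>2+k\lambda^2$. For an integer $j\ge0$, say that $u$ has *level $j$* if $\mu(u)\le2^{k\lambda-j}$ and at most $j\lambda$ coordinates of $u$ are below its maximum. The origin has level $0$, and no level exceeds $k\lambda$.

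Choose $u^0$ with the largest possible level $j$, and let $S$ be its set of maximal coordinates. Then $|S|\ge p-k\lambda^2>2$. Let $W$ have the columns $-e_i$, $i\in S$.

If the model were not flat at $u^0$ along $W$, Lemma 4.1 would give a point with potential at most $2^{k\lambda-j-1}$, obtained by lowering at most $\lambda$ further coordinates. This forces $j+1\le k\lambda$. The total number of coordinates below $\max_iu^0_i$ would then be at most $(j+1)\lambda<p$, so the maximum would be unchanged. The new point would have level $j+1$, a contradiction.

So the model is flat. For small $v\ge0$, the output at $u^0+Wv$ is $\max_iu_i^0-\min_iv_i$. By Lemma 4.1, $\min_iv_i$ agrees there with a shallow function of at least three variables.

Looking at positive vectors whose two smallest entries are $v_1=v_2$, we see that $\{v_1=v_2\}$ is a kink hyperplane. But $\min_iv_i$ is affine near the points of this hyperplane at which $v_3$ is the unique smallest entry. This is a contradiction.

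**Theorem 4.2, upper bound.** Split the inputs into $k$ nonempty blocks of size at most $\lceil p/k\rceil$. Let $z_1$ be the maximum of the first block, and let $z_j$ be the maximum of $z_{j-1}$ and the $j$-th block. Realize each maximum by Theorem 2.2. The reduced equations are solved uniquely one after another, and $z_k$ is the output. The rank is at most $k$ and the order is $k2^{O(p/k)}$. ∎

**Theorem 4.3.** Now say that $u$ has level $j$ if $\mu(u)\le2^{k\lambda-j}$ and at most $j\lambda$ of the numbers $u_i+\tau(u)$ are nonzero. Here $\mu$ is the potential of the feedforward model. The origin again has level $0$.

Choose $u^0$ with the largest possible level. Let $S=\{i:u_i^0+\tau(u^0)=0\}$, and let $p_+$ be the number of indices with $u_i^0+\tau(u^0)>0$. Since $|S|\ge p-k\lambda^2$, it suffices to rule out $|S|\ge2$. Assume that $|S|\ge2$.

*Local form of $\tau$.* For small $w\in\mathbb R^S$, the increment $\delta(w)=\tau(u^0+w)-\tau(u^0)$ solves

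$$
\delta=\alpha\sum_{i\in S}\phi(w_i+\delta),\qquad \alpha=\frac1{2p-p_+}.
$$

Since $\alpha|S|<1$, this equation defines $\delta$ on all of $\mathbb R^S$. The map $w\mapsto t=w+\delta(w)\mathbf 1_S$ is a homeomorphism, with inverse $w=t-\alpha\sum_i\phi(t_i)\,\mathbf 1_S$.

The orthants in $t$ therefore divide $\mathbb R^S$ into simplicial cones $K_I$, $I\subseteq S$. The generators of $K_I$ are $e_i-\alpha\mathbf 1_S$ for $i\in I$, and $-e_i$ for $i\in S\setminus I$. The function $\delta$ is linear on each $K_I$. It is not linear on $\mathbb R^S$, since it vanishes on $K_\emptyset$ but not on $K_S$.

For $i\notin I$, the wall between $K_I$ and $K_{I\cup\{i\}}$ lies in the hyperplane

$$
w_i+\frac{\sum_{l\in I}w_l}{2p-p_+-|I|}=0 .
$$

The denominator exceeds one, so this hyperplane determines $i$ and $I$. Distinct walls thus lie in distinct hyperplanes. Each wall is a pointed cone of dimension $|S|-1\ge1$, so it does not fill its hyperplane. Consequently, every hyperplane through the origin contains a point that lies on no wall. By the description of kink hyperplanes in Section 1.3, we obtain:

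> $(*)$ A homogeneous shallow function that is linear on every $K_I$ is linear on $\mathbb R^S$.

*Flatness.* A small move from $u^0$ along at most $\lambda$ generators of one cone $K_I$ makes at most $\lambda$ further numbers $u_i+\tau(u)$ nonzero. By Lemma 4.1 and the maximality of the level, the model is flat at $u^0$ along the generators of every $K_I$. So every critical pre-activation in (E.1) is linear on each $K_I$.

*Induction over the units.* We show, in the order of evaluation, that each $\xi_j$ is a homogeneous shallow function of $w\in\mathbb R^S$. The quantity $(A\xi+Bw)_j$ involves only earlier units, so it is homogeneous and shallow. If unit $j$ is not critical, $\xi_j$ equals this quantity or zero. If unit $j$ is critical, the quantity is linear by $(*)$, and $\xi_j$ is the ReLU of a linear function. This completes the induction.

Hence the output increment $\delta=C\xi+Dw$ is shallow. It is linear on each $K_I$, so it is linear by $(*)$, a contradiction. ∎
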